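# QUASIMONOTONIC OPERATORS IN VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## Classification of the Continuous Operators for Orders without Disjoint Elements

Tran Quoc Chien [1] proposes to extend his duality theory from affine to quasimonotonic constraint operators. We ask which operators these are, assuming throughout that they are continuous, that the domain is open and convex, and that the spaces have finite dimension. Sections 1 and 2 contain definitions and preparatory facts. In Sections 3 and 4 it is proved that, if the order has no pair of nonzero disjoint elements, every such operator either factors locally through a scalar function, or is real analytic and belongs to one of four explicit types. The last type consists of abelian integrals on plane cubics. The condition on the order is also necessary. Section 5 characterizes the cones for which only scalar and polynomial, or only scalar and linear-fractional, operators remain. The semidefinite cones are of the latter kind.

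## 1. DEFINITIONS AND KNOWN RESULTS

Throughout, $Y$ is a finite-dimensional real linear space ordered by a closed pointed convex cone $Y_+$ with nonempty interior. The set $D\subset R^n$ is nonempty, open and convex. A statement about "every operator" refers to all $n$ and all such $D$.

As in [1], $G:D\to Y$ is *quasimonotonic* if the sets $\{G\le b\}$ and $\{G\ge b\}$ are convex for all $b\in Y$. For a real function this means monotonicity on every segment. Let $E$ be the set of nonzero functionals on the extreme rays of the dual cone. It spans $Y^*$. We write $\ell G$ for $\ell\circ G$. The theorem of Benoist, Borwein and Popovici, applied to $G$ and $-G$, gives

**Theorem 1.1.** (See [2].) $G$ is quasimonotonic if and only if $\ell G$ is quasimonotonic for all $\ell\in E$.

We call $G$ *scalar* if $G=\gamma\circ g$, where $g:D\to R$ is continuous and quasimonotonic and $\gamma:g(D)\to Y$ is continuous. It is *locally scalar* if it is scalar on some ball around each point.

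Nonzero vectors $v,w\in Y$ form a *disjoint pair* if $\ell(v)\ell(w)=0$ for all $\ell\in E$. This is the usual disjointness in ordered linear spaces (see [3, Section 1]). There is no disjoint pair exactly when $E$ is not contained in the union of two hyperplanes. In $R^3$, for instance, this holds for all cones except those over a triangle or a quadrilateral.

Nonzero vectors $v_1,v_2,v_3$ form a *tripod* if, for each $\ell\in E$, at most one of the numbers $\ell(v_h)$ is positive and at most one is negative. A disjoint pair yields the tripod $v,w,-v$.

**Lemma 1.1.** If there is no disjoint pair (no tripod), this remains true when $E$ is replaced in the definition by a suitable finite subset. Such a subset spans $Y^*$.

Proof. It suffices to consider unit vectors. Each $\ell$ imposes a closed condition, so compactness gives the subset. A nonzero vector annihilated by the subset would be disjoint from itself. □

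Let $\mathcal A$ be the space of affine functions on $R^n$, constants included. A *pencil* is a two-dimensional subspace of $\mathcal A$. We regard hyperplanes of $R^n$ as points of the projective space $\mathbb P(\mathcal A)$. By a curve we mean a complex algebraic curve in this space, defined over $R$. A *branch* of a curve $C$ is a real analytic map $p$ from $D$ to the real points of $C$ such that $x\in p(x)$ for all $x$.

**Definition.** We distinguish four types of operators.

1. *Polynomial type.* There is $a\in\mathcal A$, positive on $D$, such that each $\ell G$, $\ell\in E$, is a polynomial in one quotient $\lambda_\ell/a$, where $\lambda_\ell\in\mathcal A$.

2. *Logarithmic type.* $G=y_0+\sum_k w_k\log a_k$, a finite sum with $w_k\neq0$ and $\sum w_k=0$. The $a_k\in\mathcal A$ are positive on $D$, pairwise nonproportional, and not all in one pencil. For each $\ell\in E$, those $a_k$ with $\ell(w_k)\ne0$ lie in one pencil.

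3. *Conic type.* $dG=p_1^*\omega_1+p_2^*\omega_2$. Here $p_1,p_2$ are distinct branches of a smooth conic, and $\omega_1,\omega_2$ are distinct nonzero $Y$-valued rational differentials on it. For each $\ell\in E$, either $\ell\omega_1=0$, or $\ell\omega_2=0$, or $\ell\omega_1=\ell\omega_2$ is a differential without zeros.

4. *Cubic type.* $G=y_0+\theta_1v_1+\theta_2v_2$ with $d\theta_j=p_j^*(ds/g_z)$. Here $p_1,p_2,p_3$ are distinct branches of an irreducible plane cubic with affine equation $g(s,z)=0$. The vectors $v_1,v_2$ are independent, and each $\ell\in E$ vanishes at $v_1$, $v_2$ or $v_1-v_2$.

Theorem 4.1 states that, when there is no disjoint pair, this list contains every continuous quasimonotonic operator that is not locally scalar.

Real quasimonotonic functions and their separating hyperplanes are treated in [4] and [5]. For operators we know of no earlier classification. The closest results belong to web geometry. By the converse of Abel's theorem, foliations by hyperplanes whose first integrals satisfy an additive relation are dual to an algebraic curve (Lie, Graf and Sauer, Griffiths; see [6], especially Theorem 4.1.2, and [7]). In the cited form this is a statement about holomorphic germs, and the curve may have any degree. Here we start from continuity, obtain one formula on all of $D$, and bound the degree by three. The recovery of a curve from its moments, used in Lemma 3.3, is borrowed from the proofs of that theorem, in particular from Weimann [8]. Related rigidity theorems, for injections that map finitely many families of lines onto lines, are given in [9].

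We shall also use two classical theorems.

**Theorem 1.2.** (Menger; see [10].) If a metric space has at least five points and any three of them embed isometrically in $R$, then the whole space does.

**Theorem 1.3.** (Sylvester–Gallai; see [11].) If finitely many points of a real projective space are not collinear, then some line contains exactly two of them.

## 2. CUTS AND SCALAR OPERATORS

For a continuous quasimonotonic $u:D\to R$, let $S(u)$ be the relatively closed set of points near which $u$ is not constant.

**Lemma 2.1.** Through each $x\in S(u)$ passes exactly one hyperplane $H$ such that $u$ is constant on $H\cap D$. It depends continuously on $x$, and $H\cap D\subset S(u)$. Every value of $u$ on one component of $D\setminus H$ exceeds every value on the other.

We call $H\cap D$ a *cut* of $u$, and the two components its *sides*.

Proof. Suppose that $\{u>c\}$ is neither empty nor all of $D$. It is open and convex, and its complement in $D$ is convex. By separation it is the intersection of $D$ with an open half-space, and $u=c$ on its boundary in $D$. The same holds for $\{u<c\}$.

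A point $x\in S(u)$ lies on the boundary of one of these sets for $c=u(x)$. This gives $H$, the inequality between the sides, and $H\cap D\subset S(u)$. Any other hyperplane through $x$ meets both sides, which proves uniqueness. If $x_k\to x$ in $S(u)$, then $u$ is constant on every limit of the corresponding cuts. So continuity follows from uniqueness. □

From now on $G$ is continuous and quasimonotonic. A *crossing* of $G$ is a point lying on two different cuts of functions $\ell G$, $\ell'G$ with $\ell,\ell'\in E$.

An operator with a crossing is not locally scalar. Indeed, if $G=\gamma\circ g$ near the crossing, then both cuts must coincide there with the cut of $g$.

**Lemma 2.2.** If $G$ has no crossing, then it is locally scalar. If moreover $Y$ has no tripod, then $G$ is scalar.

Proof. Choose $\ell_1,\dots,\ell_N\in E$ spanning $Y^*$. For the second assertion choose them by Lemma 1.1. Put $u_i=\ell_iG$. Call a triple $x^1,x^2,x^3$ *free* if for each $h$ some $u_i(x^h)$ is strictly greater, or strictly smaller, than the values of $u_i$ at both other points.

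Suppose that an open convex $U\subset D$ contains no free triple. For the norm $\sum|\ell_i(y)|$, any three points of $G(U)$ embed isometrically in $R$. Being connected, $G(U)$ is a point or is infinite. By Theorem 1.2 there is an isometry $\iota$ of $G(U)$ into $R$. Since all $u_i$ are monotone on segments, so is $g=\iota\circ G$. Hence $G=\iota^{-1}\circ g$ is scalar on $U$.

Now let the triple be free. By the proof of Lemma 2.1 there are cuts $K_h$, $h=1,2,3$, such that $x^h$ lies in one side $D_h$ of $K_h$ and the other two points lie in the other side. These cuts are distinct, hence disjoint. Therefore one of the four intersections of a side of $K_1$ with a side of $K_2$ is empty. Three of them contain $x^1,x^2,x^3$, so $D_1\cap D_2=\emptyset$. Thus the $D_h$ are pairwise disjoint.

Fix a ball $B\subset D$. If the triple were sufficiently close to its centre, each $D_h$ would occupy more than a third of the volume of $B$. This is impossible, and the first assertion follows.

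For the second assertion suppose again that a free triple exists. Choose $z_h\in K_h$ and nearby points $z_h^+\in D_h$ and $z_h^-$ in the other side. Put $v_h=G(z_h^+)-G(z_h^-)\ne0$.

If $z_h\notin S(u_i)$, then $\ell_i(v_h)=0$, provided the points are close enough. Otherwise $K_h$ is a cut of $u_i$, since there is no crossing. Then $\ell_i(v_h)$ has the sign of $u_i(x^h)-u_i(x^k)$ for both $k\ne h$. So for each $i$ at most one $\ell_i(v_h)$ is positive and at most one is negative. This contradicts the choice of the $\ell_i$. □

**Lemma 2.3.** If $u$ is real analytic near one point of a cut, then $u$ and the map $x\mapsto H$ of Lemma 2.1 are real analytic near every point of that cut.

Proof. Choose coordinates $x=(x_1,x')$ in which the point is $0$ and the cut is $x_1=0$. A neighbourhood of $0$ lies in $S(u)$. For small $s$ the cut through $(s,0)$ has the equation $x_1=s+\langle b(s),x'\rangle$, with $b$ continuous and $b(0)=0$. We have
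$$\partial_{x'}u(s,0)=-\partial_{x_1}u(s,0)\,b(s),\qquad \partial_{x_1}u(s,0)\not\equiv0 .$$
So $b$ is meromorphic and continuous, hence analytic.

Put $\Theta(s,x')=(s+\langle b(s),x'\rangle,x')$, so that $u(\Theta(s,x'))=u(s,0)$. Let $(0,x')\in D$. Distinct cuts of $u$ are disjoint, so $s+\langle b(s),x'\rangle>0$ for small $s>0$. Hence the Jacobian $1+\langle b'(0),x'\rangle$ of $\Theta$ is nonnegative on the cut. It is a nonzero affine function and the cut is relatively open, so it is positive there. The inverse function theorem completes the proof. □

## 3. ANALYTICITY OF OPERATORS WITH A CROSSING

In this section and in Lemmas 4.1–4.4 we suppose that $Y$ has no disjoint pair and that $G$ has a crossing $x^0$.

Choose $\ell_1,\dots,\ell_N$ by Lemma 1.1, adding functionals so that the cuts of $\ell_1G$ and $\ell_2G$ cross at $x^0$. They identify $Y$ with a subspace of $R^N$, and $G$ with $(u_1,\dots,u_N)$. Then

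(3.1) any two nonzero vectors of $Y$ have intersecting supports.

Taking real or imaginary parts shows the same for the complexification $Y_{\mathbb C}$. Let $\pi:R^N\to W=R^N/Y$ be the quotient map, and let $e_i$ be the unit vectors.

Take any line through $x^0$ that lies in none of the hyperplanes of the cuts of $u_1,\dots,u_N$ through $x^0$. It is then transversal to all cuts of these functions that it meets. Choose coordinates in which $x^0=0$ and the line is the axis $x'=0$. Put
$$I=\{s\mid (s,0)\in D\},\qquad f_i(s)=u_i(s,0),\qquad S_i=\{s\mid (s,0)\in S(u_i)\}.$$
Each $f_i$ is continuous and monotone. By Lemma 2.1 the measure $df_i$ has support $S_i$. For $s\in S_i$ the cut of $u_i$ through $(s,0)$ is
$$x_1=s+\langle b_i(s),x'\rangle ,$$
where $b_i$ is continuous on $S_i$. For $\eta\in R^{n-1}$ put $z_i=\langle b_i,\eta\rangle$, and define $W$-valued measures on $I$ by
$$M_k=\sum_i z_i^k\,\pi(e_i)\,df_i,\qquad k=0,1,\dots$$

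**Lemma 3.1.** $M_k=P_k(s)\,ds$, where $P_0=P_1=0$ and $P_k$ is a polynomial of degree at most $k-2$ for $k\ge2$.

Proof. $M_0=0$ because $\pi G=0$. Let $\psi$ be a smooth function supported in the interior of a compact interval $I'\subset I$. We claim that for small $|t|$ and all $s\in\operatorname{supp}\psi$
$$u_i(s,t\eta)-u_i(s,0)=\int_{I'}\big(1[s>\sigma+tz_i(\sigma)]-1[s>\sigma]\big)\,df_i(\sigma).\tag{3.2}$$

Changing the sign of $u_i$, we may suppose $f_i$ nondecreasing. The left side equals
$$\int_R\big(1[u_i(s,t\eta)>c]-1[u_i(s,0)>c]\big)\,dc .$$
A level $c$ contributes only if the cut bounding $\{u_i>c\}$ meets the segment from $(s,0)$ to $(s,t\eta)$. By compactness and the continuity of cuts, for small $|t|$ all such cuts meet the axis within $I'$. So only $c\in f_i(I')$ contribute. Apart from countably many, these levels equal $f_i(\sigma)$ for a unique $\sigma$, and then
$$\{u_i>c\}=D\cap\{x_1>\sigma+\langle b_i(\sigma),x'\rangle\}.$$
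The substitution $c=f_i(\sigma)$ gives (3.2).

Multiply (3.2) by $\psi(s)\pi(e_i)$, integrate over $s$ and sum over $i$. With $\Psi'=\psi$ we obtain
$$\sum_i\pi(e_i)\int_{I'}\big(\Psi(\sigma+tz_i(\sigma))-\Psi(\sigma)\big)\,df_i(\sigma)=0 .$$
Differentiating $k\geq1$ times at $t=0$ gives $\int\psi^{(k-1)}\,dM_k=0$. Thus the distributional derivative of $M_k$ of order $k-1$ vanishes. □

**Lemma 3.2.** Some $P_k$ is nonzero for some $\eta$. Moreover, $G$ is not constant on any nonempty hyperplane section of $D$.

Proof. Take $\eta$ with $z_1(0)\ne z_2(0)$, and suppose that all $P_k$ vanish. Then $\sum_i\chi(z_i)\pi(e_i)\,df_i=0$ for all polynomials $\chi$, and hence for all continuous $\chi$.

Let $\chi$ equal $1$ near $z_1(0)$ and $0$ near all different values $z_i(0)$. Integration over a small interval around $0$ gives a vector of $Y$ with support
$$\{i\mid 0\in S_i,\ z_i(0)=z_1(0)\}.$$
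The same can be done with $z_2(0)$. The two vectors contradict (3.1).

Suppose now that $G$ is constant on $H\cap D\neq\emptyset$. By Lemma 2.1, $x^0\notin H$. Replace $G$ by this constant on the side of $H$ not containing $x^0$. The new operator is continuous, is quasimonotonic by Theorem 1.1, and has the same crossing. Choose the axis so that it enters the altered side. Then all $P_k$ of the new operator vanish on an interval, hence identically. This contradicts the first assertion. □

**Lemma 3.3.** There are an open interval $I_1\subset I$ and disjoint nonempty index sets $J_1,\dots,J_d$, $d\geq2$, with the following properties on $I_1$.

(i) If $i$ lies in no $J_j$, then $S_i\cap I_1=\emptyset$. If $i\in J_j$, then $f_i$ is analytic, $f_i'\ne0$ and $b_i=\beta_j$. The functions $\beta_1,\dots,\beta_d$ are analytic, algebraic and distinct at every point.

(ii) No nonzero vector of $Y$ is supported in a single $J_j$.

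(iii) Put $F_j=\sum_{i\in J_j}f_ie_i$, $r_j=\pi F_j'$ and $\zeta_j=\langle\beta_j,\eta\rangle$. Then $r_j$ vanishes nowhere, and for all $\eta$ and $k$
$$\sum_j\zeta_j^k\,r_j=P_k .\tag{3.3}$$

(iv) For $\eta$ in a nonempty open set $\mathcal U$, the $\zeta_j$ are distinct at every point, and the coefficients of $q(s,Z)=\prod_j(Z-\zeta_j(s))$ are rational in $s$. Moreover,
$$\zeta_j^k\,r_j=\sum_{h=0}^{d-1}c_h(s,\zeta_j)\,P_{k+h},\quad\text{where}\quad \sum_hc_h(s,z)Z^h=\frac{q(s,Z)-q(s,z)}{(Z-z)\,q_Z(s,z)} .\tag{3.4}$$

Proof. A closed subset of an interval either is the whole interval or misses a subinterval. By shrinking finitely often, we arrange that each $S_i$ contains or misses $I_1$, and that any two of the $b_i$ defined on $I_1$ agree everywhere or nowhere. This defines the $J_j$ and continuous functions $\beta_j$.

If $d\le1$, then $M_0=0$ implies that all $M_k$ vanish on $I_1$, contrary to Lemmas 3.1 and 3.2. So $d\ge2$. Shrink $I_1$ again to obtain $\mathcal U$, and let $\eta\in\mathcal U$.

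Since $M_0=M_1=0$, the vector $\sum_h\int(\zeta_h-\zeta_j)\,dF_h$, with integration over a compact subinterval, belongs to $Y$. Its support is $\bigcup_{h\ne j}J_h$. So (ii) follows from (3.1).

Lagrange interpolation and Lemma 3.1 give
$$d(\pi F_j)=\sum_hc_h(s,\zeta_j)P_h\,ds .$$
This density is continuous, so $F_j$ is of class $C^1$ by (ii). The functions $f_i$, $i\in J_j$, are strictly monotone, and after a last shrinking their derivatives do not vanish. Then $r_j\neq0$ by (ii), and (3.3) and (3.4) follow.

For a monic polynomial $\tilde q=\sum q_hZ^h$ of degree $d$, consider the linear system
$$\sum_h q_hP_{k+h}(s)=0,\qquad k=0,\dots,d-1 .$$
By (3.3) it says $\sum_j\tilde q(\zeta_j)\zeta_j^kr_j=0$, so its only solution is $\tilde q=q(s,\cdot)$. By Cramer's rule the coefficients of $q$ are rational in $s$. Its simple roots $\zeta_j$ are therefore analytic and algebraic. As $\mathcal U$ contains a basis, so are the $\beta_j$. Finally, the $f_i$ are analytic by (3.4) and (ii). □

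**Lemma 3.4.** $G$ is real analytic on $D$.

Proof. Let $Z_i\subset S(u_i)$ be the closed set where $u_i$ is not analytic, and let $Z=\bigcup Z_i$. For $i\in J_j$ we have $u_i(s+\langle\beta_j(s),x'\rangle,x')=f_i(s)$. By the inverse function theorem $G$ is analytic near $I_1\times\{0\}$, so $Z\ne D$.

Suppose that $Z\neq\emptyset$. Then some open ball in $D\setminus Z$ has a boundary point $x\in Z$. Let $H$ be its tangent hyperplane at $x$, and put $J=\{i\mid x\in Z_i\}$.

By Lemma 2.3, $Z_i$ is a union of cuts of $u_i$. Hence for $i\in J$ the cut through $x$ misses the ball and equals $H\cap D$. By Lemma 3.2, $G$ takes two different values on $H\cap D$. Their difference vanishes on $J$.

By (3.1), no nonzero vector of $Y$ is supported in $J$. So $G$ is a linear function of the $u_i$ with $i\notin J$, and is analytic at $x$. This is a contradiction. □

## 4. CLASSIFICATION FOR ORDERS WITHOUT DISJOINT PAIRS

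The coefficients $(s,\beta)$ of the hyperplane $x_1=s+\langle\beta,x'\rangle$ are affine coordinates on $\mathbb P(\mathcal A)$. Let $C_j$ be the Zariski closure of the arc $(s,\beta_j(s))$, $s\in I_1$. It is an irreducible curve, because $\beta_j$ is analytic and algebraic.

For $i\in J_j$ let $p_j(x)$ be the hyperplane of the cut of $u_i$ through $x$. By Lemmas 2.3 and 3.4 and analytic continuation, $p_j$ is defined on all of $D$, is independent of $i$, and is a branch of $C_j$. Fix $\eta\in\mathcal U$ and put $z=\langle\beta,\eta\rangle$.

**Lemma 4.1.** Let $C$ be one of these curves, and let $O=\{j\mid C_j=C\}$. Both $C$ and the function $s$ on $C$ have degree $|O|$. There is a $W$-valued rational function $r$ on $C$ with $r_j(s)=r(s,\beta_j(s))$ for all $j\in O$.

Proof. By (3.4) we may take $r=\sum c_h(s,z)P_h(s)$.

Let $(s,\beta)\in C$ with $s\in I_1$. For every $\eta\in\mathcal U$, the equation $q(s,\langle\beta,\eta\rangle)=0$ holds on the arc, and therefore at this point. Thus $\prod_j\langle\beta-\beta_j(s),\eta\rangle$ vanishes on $\mathcal U$, and $\beta=\beta_j(s)$ for some $j$. Distinct irreducible curves have finite intersection, so $j\in O$ for all but finitely many $s$. Hence $s$ has degree $|O|$ on $C$.

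By (3.4), the identity $z^kr=\sum c_h(s,z)P_{k+h}(s)$ holds on $C$ for all $k$. At any point of the normalization of $C$, Lemma 3.1 therefore gives
$$k\operatorname{ord}z\ \ge\ k\min(0,\operatorname{ord}s)-\text{const}.$$
Letting $k\to\infty$, we get $\operatorname{ord}z\ge\min(0,\operatorname{ord}s)$. This holds for all $\eta\in\mathcal U$, hence for every coordinate of $\beta$. So the hyperplane at infinity of the chart cuts out the polar divisor of $s$, and $\deg C=|O|$. □

Consequently the values of $r_j$ span the same subspace $W_C\ne0$ of $W$ for all $j\in O$. For $w\in W_C$, let $\iota_jw$ be the vector supported in $J_j$ with $\pi\iota_jw=w$. It is unique by Lemma 3.3(ii). We have
$$\iota_jw-\iota_hw\in Y\qquad(j,h\in O).\tag{4.1}$$

**Lemma 4.2.** After renumbering, one of the following cases occurs.

(A) All $C_j$ are lines, and they are distinct.

(B) $C_1=C_2$ is a smooth conic, and the other $C_j$ are lines.

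(C) $d=3$, and $C_1=C_2=C_3$ is a plane cubic.

Proof. By (4.1) and (3.1), at most one of the curves has degree greater than one. It remains to treat the case $C_1=C_2=C_3$.

Since $\sum F_j'\in Y$, (4.1) shows that
$$F_1'+\iota_1(r_2+r_3)+\sum_{j\ge4}F_j'\in Y .$$
This vector vanishes on $J_2\cup J_3$, and it is nonzero if $d\ge4$. Comparing it with $\iota_2w-\iota_3w$ gives $d=3$ by (3.1).

By (3.3), $\sum r_j=0$ and $\sum\langle\beta_j,\eta\rangle r_j=0$ for all $\eta$. So the three distinct points $(s,\beta_j(s))$ are collinear. An irreducible cubic curve is either plane or a twisted cubic, and a twisted cubic has no three collinear points. □

**Lemma 4.3.** In case (A), $G$ is of polynomial or logarithmic type, with the conditions on $\ell$ holding for $\ell_1,\dots,\ell_N$.

Proof. Homogenize and complexify, so that affine functions become linear forms on $\mathbb C^{n+1}$. Let $\Lambda_j$ be the complexified pencil corresponding to $C_j$. For $i\in J_j$ the function $f_i'$ is rational, and $s\circ p_j$ is a quotient of two elements of $\Lambda_j$. Partial fractions give
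$$du_i=dQ_i+\sum_a w_{a,i}\,\frac{da}{a},\qquad\sum_aw_{a,i}=0 .$$
Here $Q_i$ is a rational function of that quotient, $a$ runs through finitely many nonproportional linear forms, and $w_{a,i}=0$ unless $a\in\Lambda_j$. For the remaining $i$ we take all terms to be zero.

Every linear relation defining $Y$ holds for the $du_i$, hence for their residues, and hence for the $dQ_i$. So $w_a=(w_{a,i})\in Y_{\mathbb C}$. After adding constants, $Q=(Q_i)$ also has values in $Y_{\mathbb C}$.

Let $T(a)$ be the union of those $J_j$ for which $a\in\Lambda_j$. For such $j$, complete $a$ to a basis $a,\lambda_j$ of $\Lambda_j$. Suppose that $Q$ has a pole of order $k\ge1$ along $a=0$. Then $a^kQ$ restricts on this hyperplane to a nonzero polynomial map $V_a$ into $Y_{\mathbb C}$, with coordinates
$$\alpha_i\lambda_j^k\quad(i\in J_j\subset T(a)),\qquad 0\quad(i\notin T(a)),\tag{4.2}$$
where the $\alpha_i$ are constants.

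Thus every pole $a$ of $dG$ yields a nonzero vector of $Y_{\mathbb C}$ supported in $T(a)$, namely $w_a$ or a value of $V_a$. By Lemma 3.3(ii), $a$ lies in two distinct pencils $\Lambda_j$. These are defined over $R$, so we may take $a$ real.

Suppose first that $Q$ is not constant, and let $a$ be a pole of $Q$. Assume that $dG$ has another pole $a'$. At most one pencil contains both $a$ and $a'$. By Lemma 3.3(ii), the nonzero $\alpha_i$ in (4.2) occur in at least two sets $J_j$. Hence the value of $V_a$ at a general point of $\{a=a'=0\}$ is nonzero and is supported in $T(a)\setminus T(a')$. This contradicts (3.1). So $a$ is the only pole, $w_a=0$, and each nonconstant $u_i$ is a polynomial in $\lambda_j/a$.

If $Q$ is constant, then $dG=\sum w_a\,da/a$ with real residues. The poles do not all lie in one pencil, since otherwise $G$ would be scalar.

In both cases the formulas extend to $D$ by Lemma 3.4. As $G$ is analytic, no pole meets $D$. So the forms $a$ may be taken positive on $D$. □

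**Lemma 4.4.** In cases (B) and (C), $G$ is of conic and cubic type respectively, with the conditions on $\ell$ holding for $\ell_1,\dots,\ell_N$.

Proof. Let $C=C_1$. The functions $1,s,z$ are linearly independent on $C$, so $(s,z)$ are affine coordinates in its plane. By Lemma 4.1 its equation is
$$g(s,z)=\prod_{j\in O}(z-\zeta_j(s))=0 .$$
By Lemma 3.1, $P_2$ is a constant vector and $P_0=P_1=0$. So (3.3) gives, for any $j,j'$,
$$\sum_h(\zeta_h-\zeta_j)(\zeta_h-\zeta_{j'})\,r_h=P_2 .\tag{4.3}$$

In case (C) this means $r=P_2/g_z$. Hence
$$dG=\sum_{j=1}^3(\iota_jP_2)\,d\theta_j,\qquad d\theta_j=p_j^*(ds/g_z).$$
Applying $\pi$ gives $\sum d\theta_j=0$. The assertion follows with $v_j=\iota_jP_2-\iota_3P_2$ for $j=1,2$.

In case (B), (4.1) and (3.1) show that no nonzero vector of $Y$ vanishes on $J_1\cup J_2$. So there is a linear projection $L:R^N\to Y$ that depends only on these coordinates. From $G=LG$ we obtain
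$$dG=p_1^*\omega_1+p_2^*\omega_2,\qquad\omega_h=L\iota_hr\,ds .$$
The forms $p_1^*ds$ and $p_2^*ds$ are independent along $I_1\times\{0\}$. Therefore $\ell_i\omega_2=0\neq\ell_i\omega_1$ for $i\in J_1$, and symmetrically for $i\in J_2$. Both differentials vanish if $u_i$ is constant.

Let $i\in J_j$ with $j\ge3$. The functional $\varphi(y)=y_i-\ell_i(Ly)$ vanishes on $Y$, so it is defined on $W$. It annihilates $r_h$ for $h\notin\{1,2,j\}$, and $\varphi(r_j)=f_i'\ne0$. By (4.3), $\varphi(P_2)\neq0$ and
$$\ell_i\omega_1=\ell_i\omega_2=-\varphi(r)\,ds=-\frac{\varphi(P_2)\,ds}{(z-\zeta_j(s))\,g_z}.$$
Here $\zeta_j$ is affine in $s$, because $C_j$ is a line. On a smooth conic, the divisor of $ds/g_z$ is minus the section by the line at infinity. So the divisor of our differential is minus the section by the line $z=\zeta_j(s)$, and it has no zeros. □

We can now prove the main result.

**Theorem 4.1.** (Classification theorem.) The following conditions are equivalent.

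(a) $Y$ has no disjoint pair.

(b) Every continuous quasimonotonic operator $G:D\to Y$ is locally scalar or real analytic.

(c) Every such operator is locally scalar, or is real analytic and of polynomial, logarithmic, conic or cubic type.

Proof. Suppose (a), and let $G$ not be locally scalar. By Lemma 2.2 it has a crossing. Lemmas 3.4 and 4.2–4.4 give (c), except that the conditions on $\ell$ are known only for $\ell_1,\dots,\ell_N$.

Add any $\ell\in E$ to this list and repeat the proof. The cuts of $u_1,\dots,u_N$ are unchanged. So cases (B) and (C) recur with the same curve and branches, and the coefficients of $dG$ with respect to these branches are unique. In case (A), $dG$ is rational. Hence so are all slopes $-\partial_{x'}u/\partial_{x_1}u$, and by Lemma 4.1 we are again in case (A). Its data are the poles and residues of $dG$, which are unchanged. Thus the conditions hold for $\ell$.

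Clearly (c) implies (b).

Finally, let $v,w$ be a disjoint pair. These vectors are independent. Take a continuous, strictly increasing, nowhere analytic function $\phi$, and put $G(x)=\phi(x_1)v+\phi(x_2)w$ on $R^2$. By Theorem 1.1, $G$ is quasimonotonic. It is nowhere analytic. It is injective, so it is not locally scalar. Thus (b) implies (a). □

**Remark 1.** If $Y_+$ is polyhedral, then conversely every operator of one of the four types is quasimonotonic near a general point. Indeed, each $\ell G$ is there a monotone function of the parameter of a single family of hyperplanes. For the last alternative in the conic and cubic types this is Abel's theorem for a plane cubic [6]. In the conic type, that cubic is the union of the conic and the line cutting out the poles of $\ell\omega_1$.

**Example 1.** Let
$$Y=\{(y_0,\dots,y_m)\mid y_1+\dots+y_m=0\},\qquad Y_+=\{y\in Y\mid |y_j|\le y_0\ \ \forall j\geq1\}.$$
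For $m=3$ this is the cone over a hexagon. The set $E$ consists of the positive multiples of $y_0\pm y_j$, and there is no disjoint pair. All four types occur for this one cone, with crossings.

- In polar coordinates, on the sector $0<\vartheta<\pi/6$, put $y_0=\rho^2$ and $y_j=\rho^2\cos(2\vartheta+2\pi j/3)$. Each $y_0\pm y_j$ is the square of a linear form without zeros in the sector.
- On the positive quadrant take $(0,\ \log x_1,\ -\log x_2,\ \log(x_2/x_1))$.
- On the half-plane $x_2>0$ take $(0,\ t_1,\ t_2,\ -x_1)$, where $t_1<0<t_2$ are the roots of $t^2-x_1t-x_2$.
- For small $x$, the line $z=x_1s+x_2$ meets $z^2=s^3-s$ in three points, near $(-1,0)$, $(0,0)$ and $(1,0)$. Let $\theta_j(x)$ be the elliptic integrals $\int ds/z$ from these base points to the intersection points. Their sum is zero by Abel's theorem. Take $(0,\theta_1,\theta_2,\theta_3)$.

For $m\ge4$ there are disjoint pairs. The last construction then works for any smooth plane curve of degree $m$ that meets a line in $m$ distinct real points. So the bound three on the degree also depends on condition (a).

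## 5. POLYNOMIAL AND LINEAR-FRACTIONAL OPERATORS

In this section we determine the cones for which the list becomes shorter.

**Theorem 5.1.** (Rationality theorem.) Every continuous quasimonotonic operator into $Y$ is scalar or of polynomial type if and only if $Y$ has no tripod.

Proof. Suppose there is no tripod, and hence no disjoint pair. By Lemma 2.2, a nonscalar operator has a crossing. By Theorem 4.1 it is of one of the four types.

Three nonzero vectors with sum zero form a tripod if each $\ell\in E$ vanishes at one of them. The vectors $v_1,-v_2,v_2-v_1$ therefore exclude the cubic type. The conic type is excluded in the same way, taking for $v_h$ the value of $\omega_h$ on a tangent vector at a general real point of the conic.

For the logarithmic type, Theorem 1.3 gives two of the $a_k$, say $a_1,a_2$, whose pencil contains no other. If $\ell(w_1)\ell(w_2)\ne0$, then $\ell(w_k)=0$ for $k\ge3$, and so $\ell(w_1+w_2)=0$. Hence $w_1,w_2,-w_1-w_2$ is a tripod, unless $w_1+w_2=0$. In that case $w_1,w_3$ is a disjoint pair. Both are impossible.

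Conversely, let $v_1,v_2,v_3$ be a tripod. On an open triangle with barycentric coordinates $\tau_h$ put
$$G=\sum_h\max(\tau_h-\tfrac12,0)\,v_h .$$
Each $\ell G$ is positive in at most one corner and negative in at most one other. Its lower and upper sets are therefore convex. The operator is nonzero but vanishes on an open set, so it is not of polynomial type.

Take points $x^h$ with $\tau_h(x^h)>\frac12$. If $G=\gamma\circ g$, then one of the values $g(x^h)$, say $g(x^2)$, lies between the other two. Then $G(x^2)$ is attained on the segment from $x^1$ to $x^3$, so each $\ell G(x^2)$ lies between $\ell G(x^1)$ and $\ell G(x^3)$. This fails when $\ell(v_2)\ne0$. □

An operator is *linear-fractional* if it equals $A/a$, where $A:R^n\to Y$ is affine and $a\in\mathcal A$ is positive on $D$. Such operators are quasimonotonic for every cone. Consider two algebraic conditions on the cone.

(Q) There are a linear map $A$ and a quadratic form $B$ from $R^2$ to $Y$ with the following property. For each $\ell\in E$ we have $\ell A=\alpha\lambda$ and $\ell B=\beta\lambda^2$, for some linear form $\lambda$ of norm one and some $|\beta|\le|\alpha|$. Two of the forms $\ell B$ are linearly independent.

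(K) There is a cubic form $T:R^2\to Y$ such that each $\ell T$, $\ell\in E$, is the cube of a linear form, and two of these cubes are linearly independent.

**Theorem 5.2.** (Linearization theorem.) Every continuous quasimonotonic operator into $Y$ is scalar or linear-fractional if and only if $Y$ has no tripod and neither (Q) nor (K) holds.

Proof. Under (Q), $A+B$ is quasimonotonic on the disc $\|x\|<\frac12$. Under (K), $T$ is quasimonotonic on $R^2$. These operators have crossings and are not linear-fractional. Together with Theorem 5.1 this proves necessity.

Conversely, let $G$ be nonscalar. By Theorem 5.1 it is of polynomial type. Complete $a$ to a basis $a,a_1,\dots,a_n$ of $\mathcal A$ and use the coordinates $a_i/a$. This change preserves segments. It turns $G$ into a polynomial $P$ such that each $\ell P$ is a polynomial in one linear form. We must show that the degree $k$ of $P$ is one.

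Suppose $k\ge2$, and let $T$ be the homogeneous part of degree $k$. If all $\ell T$ are proportional, then $T=\lambda^kv$. For $\xi\in\ker\lambda$, a nonzero value of $\partial_\xi P$ would form a disjoint pair with $v$. So $P$ depends only on $\lambda$ and is scalar, which is excluded.

Hence two of the $\ell T$ are nonzero multiples of powers of independent linear forms. Move the origin into the domain, and restrict $P$ to a plane on which these forms remain independent.

If $k\ge3$, then $\partial_\xi^{k-3}T$ satisfies (K) for a general $\xi$. If $k=2$, write $P=P(0)+A+T$ on a disc $\|x\|<\rho$. Monotonicity of $\alpha t+\beta t^2$ on $(-\rho,\rho)$ means $2\rho|\beta|\le|\alpha|$. So $A$ and $B=2\rho T$ satisfy (Q). Both cases contradict the assumption. □

**Corollary.** Let $Y_+$ be the cone of positive semidefinite real symmetric or complex Hermitian matrices, or a Lorentz cone of dimension at least three. Then every continuous quasimonotonic operator $G:D\to Y$ is scalar or linear-fractional.

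Proof. For matrices, $E$ consists of the functionals $\ell_\xi(y)=\xi^*y\xi$ with $\xi\neq0$. These are quadratic forms in the real coordinates of $\xi$. A tripod would give three nonzero polynomials with product zero, so there is none.

Let $T$ be the form of degree $k=2$ in (Q) or $k=3$ in (K). The coefficients of $\ell_\xi T$ satisfy the equations of the rational normal curve identically in $\xi$. By unique factorization,
$$\ell_\xi T=h(\xi)\,\big(p(\xi)x_1+q(\xi)x_2\big)^k$$
with homogeneous polynomials $h,p,q$, where $p,q$ are coprime and of equal degree. This degree is positive by the independence assumption. From $2=\deg h+k\deg p$ we see that $k=2$, that $h$ is a nonzero constant, and that $p,q$ are independent linear forms.

Condition (Q) now forces $\ell_\xi A=\mu(\xi)(px_1+qx_2)$ with a linear form $\mu$, possibly zero. Choose $\xi\in\ker\mu$ with $(p(\xi),q(\xi))\ne0$. Then $\alpha=0\ne\beta$, a contradiction.

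The three-dimensional Lorentz cone is the real semidefinite cone of order two. In dimension at least four, every polynomial vanishing on $E$ is divisible by the Lorentz form, which is irreducible and has rank at least four. This excludes tripods.

Under (Q), the discriminant of $\ell B$ is a quadratic form in $\ell$ that has rank at most three and vanishes on $E$. It is nonzero at $\ell+\ell'$ when $\ell,\ell'\in E$ and $\ell B,\ell'B$ are independent. This is impossible. Under (K), the same argument applies to $B=\partial_\xi T$ for a general $\xi$. □

**Remark 2.** The linearization proposed in [1, Section 4, Remark 2] for quasimonotonic constraints rests on Theorem 3.1 there, which asserts that feasible sets are polytopal. That assertion requires a polyhedral cone, as the identity operator shows. For the cones of Theorem 5.2 we obtain a substitute. If $G$ is continuous and quasimonotonic, a nonempty set $\{x\in D\mid G(x)\le b\}$ is either the intersection of $D$ with at most two closed half-spaces, or is given by the affine constraint $A(x)-a(x)b\le0$. In particular, on an open convex domain every continuous quasimonotonic matrix inequality is equivalent to a linear matrix inequality.

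**Example 2.** For the cone of copositive matrices of order at least two, $E$ consists of the $\ell_\xi$ with $\xi\ge0$, $\xi\ne0$. As in the Corollary there is no tripod, so Theorem 5.1 applies. The operator $G(x)=xx^{\mathsf T}$ is quasimonotonic on the open positive orthant, because $\ell_\xi G=\langle\xi,x\rangle^2$ and $\langle\xi,x\rangle>0$ there. It is neither scalar nor linear-fractional. Thus the classes of cones in Theorems 5.1 and 5.2 differ. By Example 1, the class in Theorem 4.1 is larger than both.
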